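\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,bm}
\allowdisplaybreaks

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ud}{u_{\rm drj}}
\newcommand{\wref}{\bm{\omega}_{\rm r}}
\newcommand{\hth}{\hat{\bm{\theta}}}
\newcommand{\tth}{\tilde{\bm{\theta}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dI}{d_{\rm I}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{asmp}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}
\begin{frontmatter}

\title{Sharp Small-Disturbance Tracking Bounds for Adaptive Control
with Rate-Limited Integral Action and Recurrent References}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how accurately a model reference adaptive controller can
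track when its disturbance-rejection input is too slow to cancel the
disturbance. The input has rate limit $\bar f$. The matched disturbance has
known amplitude and rate bounds $D$ and $L\in(\bar f,\infty]$. Adaptation is
by the gradient rule with orthogonal projection, and the reference is
recurrent (for example, constant or periodic) but need not be persistently
exciting. Suppose that the reference excites at least one parameter direction
and that the magnitude limit of the input is small relative to the parameter
set. We show that, as $D\to0$, the optimal worst-case ultimate error is
$(2+o(1))D^2(1/\bar f-1/L)$ times the largest input gain, in the Lyapunov
norm. A rate-limited proportional-integral-derivative law attains this value
from every initial state. The factor $2$ is caused by the unmodified
adaptation rule: with a dead zone, the optimal constant for the error
component that drives adaptation is $1$. Without recurrence, and for
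$L=\infty$, arbitrarily small disturbances can cause bursts of fixed size
under every rate-limited law.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Model reference adaptive control (MRAC) compensates for constant parametric
uncertainty, and its robust variants tolerate a disturbance of amplitude $D$.
A dead zone in the adaptation rule gives an ultimate tracking error of order
$D$ \cite{Peterson}. Parameter projection gives that order only in the
root-mean-square sense \cite{Ioannou}, because parameters can drift and cause
bursts when excitation is lacking \cite{Anderson,Tsakalis}. The error can be
reduced further by a large adaptation gain \cite{Rodrigues}, by a feedback
gain that grows as needed \cite{DADS}, or by an integrated sign term whose
gain exceeds the rate of the disturbance \cite{RISE}. These methods do not
respect a prescribed rate limit that lies below the rate of the disturbance.
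For rate-limited actuators, \cite{Gaudio} bounds the tracking error in terms
of the part of the command lost to saturation.

Chen and Woolsey \cite{CW} keep the adaptive law as it is and append a
disturbance-rejection input with a magnitude limit $\bar u$ and a rate limit
$\bar f$. They assume only that the disturbance is bounded, so it may be much
faster than the input meant to cancel it. Their tracking tolerance contains a
term that is set by the parametric uncertainty and does not vanish with $D$.
This raises two questions. What is the smallest tolerance that \emph{any}
input with these limits can guarantee? Is anything lost by leaving the
adaptive law unchanged?

We answer both questions in the limit $D\to0$ for recurrent references, such
as constant or periodic ones. Let $L\in(\bar f,\infty]$ bound the rate of the
disturbance, and put
\begin{equation}\label{eq:M}
M:=D^2\Big(\frac1{\bar f}-\frac1L\Big).
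\end{equation}
In units of the largest input gain, the tolerance $(2+o(1))M$ is attainable
for every $\bar u>0$. It is optimal if the reference excites some parameter
direction and $\bar u$ is small relative to the parameter set. If a dead zone
is allowed, the optimal tolerance for the error component that drives
adaptation falls to $(1+o(1))M$. We assume noise-free state measurements and
known $D$ and $L$, and we use orthogonal projection in place of the smoothed
projection of \cite{CW}.

The factor $2$ has a simple cause. When the disturbance reverses from $-D$ to
$D$, the error rises by $2M$ before a rate-limited input can catch up. A
controller can halve the peak by holding the error at $-M$ beforehand. The
adaptation rule integrates such an offset, however, so the offset cannot be
held indefinitely.

For a known double integrator that follows a target of bounded speed,
\cite{FaST} gives an invariant set bounded by two parabolas. This corresponds
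to our problem with $L=\infty$, a known plant and no adaptation.
Lemma~\ref{lem:lens} extends that construction to finite $L$ and an uncertain
input gain. We also borrow the shrinking error scale of funnel control
\cite{Funnel} and the splitting of the parameters into excited and unexcited
parts, as in \cite{Uzeda}. To our knowledge, the optimal tolerance of the
adaptive loop and the factor $2$ are new.

Section~\ref{sec:system} defines the system and the admissible rejection laws.
Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:design}
constructs a rejection law, and Section~\ref{sec:perf} proves the matching
upper bounds. Section~\ref{sec:example} evaluates them for a
mass-spring-damper system. Section~\ref{sec:remarks} shows that the assumption
on the reference cannot be dropped, and Section~\ref{sec:concl} concludes.

\section{System description and admissible rejection laws}\label{sec:system}
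As in \cite{CW}, consider the plant, reference model and control law
\begin{gather*}
\dot{\bm x}=\bm A\bm x+\bm b\Lambda\big(\bm V^T\bm\phi(\bm x)+u+d\big),\qquad
\dot{\bm x}_{\rm r}=\bm A_{\rm r}\bm x_{\rm r}+\bm b\Lambda_{\rm r}r,\\
u=\hth^T\bm\omega(\bm x,r)+\ud .
\end{gather*}
Here $\bm x\in\mathbb R^n$, $\bm b\neq\bm0$ is known, $\bm\phi$ is known and
locally Lipschitz, $\bm A_{\rm r}$ is Hurwitz, and $r$ is bounded and
Lipschitz. The regressor $\bm\omega$ stacks $\bm x$, $r$ and
$-\bm\phi(\bm x)$. Under the usual matching conditions there is an ideal
parameter $\bm\theta^*$ such that $\bm e:=\bm x-\bm x_{\rm r}$ and
$\tth:=\hth-\bm\theta^*$ satisfy
\begin{equation}\label{eq:e}
\dot{\bm e}=\bm A_{\rm r}\bm e+\bm b\Lambda\big(\tth^T\bm\omega+\ud+d\big).
\end{equation}
Let $\Theta$ be a compact convex set. The unknown pair
$(\bm\theta^*,\Lambda)$ lies in a known compact set
$\mathcal P\subset\operatorname{int}\Theta\times(0,\infty)$. Let
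$\bar\Lambda$ be the largest gain in $\mathcal P$. Then
$\rho:=\Lambda/\bar\Lambda$ lies in $[\rho_0,1]$ for some $\rho_0>0$.

Choose positive definite $\bm P,\bm Q$ with
$\bm A_{\rm r}^T\bm P+\bm P\bm A_{\rm r}=-\bm Q$, write
$\norm{\bm e}_P^2:=\bm e^T\bm P\bm e$, and split the error as
\[
s:=\frac{\bm b^T\bm P\bm e}{\bar\Lambda\norm{\bm b}_P^2},\qquad
\bm z:=\bm e-\bar\Lambda\bm b s .
\]
Then
\begin{equation}\label{eq:pyth}
\norm{\bm e}_P^2=\bar\Lambda^2\norm{\bm b}_P^2s^2+\norm{\bm z}_P^2 .
\end{equation}
The \emph{standard adaptation rule} is
\begin{equation}\label{eq:adapt}
\dot{\hth}=-\bm\omega s-\bm\nu,\qquad \hth(0)\in\Theta,
\end{equation}
where $\bm\nu$ is the orthogonal projection of $-\bm\omega s$ on the normal
cone of $\Theta$ at $\hth$. Any positive definite adaptation gain is reduced
to this form by a linear change of the coordinates of $\hth$ and $\bm\omega$,
which we suppose has been made. The rule keeps $\hth$ in $\Theta$ and
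satisfies
\begin{equation}\label{eq:proj}
\norm{\dot{\hth}}\le\norm{\bm\omega}|s|,\qquad
\bm\nu^T(\hth-\bm\theta)\ge\norm{\bm\nu}\dist(\bm\theta,\partial\Theta)
\quad\forall\,\bm\theta\in\Theta .
\end{equation}
Solutions are absolutely continuous, and differential relations hold almost
everywhere.

Fix $\bar u>0$, $\bar f>0$ and $L\in(\bar f,\infty]$. For $0<D\le1$, let
$\mathcal D$ be the set of $L$-Lipschitz signals with $|d|\le D$. If
$L=\infty$, the signals need only be measurable. A rejection law is
\emph{admissible} if $\ud$ is $\bar f$-Lipschitz, $|\ud|\le\bar u$, and $\ud$
on $[0,t]$ does not depend on the values of $d$ after time $t$. In particular,
resets of $\ud$ are not allowed.

Let $\wref(t):=\bm\omega(\bm x_{\rm r}(t),r(t))$, and let $\cS$ be the span of
its values. The subscripts $\cS$ and $\perp$ denote orthogonal projection on
$\cS$ and on its orthogonal complement.

\begin{asmp}[Recurrent reference]\label{as:rec}
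There are $T,\alpha>0$ such that
\[
\frac1T\int_t^{t+T}(\bm\zeta^T\wref)^2\ge\alpha^2\norm{\bm\zeta}^2
\qquad\forall\,\bm\zeta\in\cS,\ t\ge0 .
\]
\end{asmp}

Every constant or periodic pair $(\bm x_{\rm r},r)$ satisfies
Assumption~\ref{as:rec}. Persistent excitation is the special case in which
$\cS$ is the whole parameter space.

The constants in $O(\cdot)$ depend only on the fixed data: the reference model
and its trajectory, the regressor, $\bm P$, $\Theta$, $\mathcal P$, $\bar u$,
$\bar f$, $L$, and the numbers $\delta$ and $C_0$ introduced below. They do
not depend on $D$, $d$, time, the initial state $(\bm x(0),\hth(0))$, or the
rejection law. The same holds for the threshold implied by ``for small $D$.''

\begin{lem}\label{lem:basic}
Let $p:=\tth^T\wref=\tth_{\cS}^T\wref$. Whenever $\hth\in\Theta$,
\begin{equation}\label{eq:split}
\dot s=\rho\,(\ud+d+p)+q,\qquad \dot{\bm z}=\bm F\bm z+\bm g s,
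\end{equation}
where $q=O(\norm{\bm e})$ for $\norm{\bm e}\le1$, $\bm g$ is constant, and
$\bm F$ is Hurwitz on $\ker\bm b^T\bm P$. Under \eqref{eq:adapt} and any
admissible law, solutions are bounded and $\limsup\norm{\bm e}=O(1)$. If
moreover $\ud\equiv0$, then
$\limsup t^{-1}\int_0^t\norm{\bm e}^2=O(D^2)$.
\end{lem}
\begin{proof}
Let $\bm\Pi:=\bm I-\bm b\bm b^T\bm P/\norm{\bm b}_P^2$, so that
$\bm z=\bm\Pi\bm e$. Equation \eqref{eq:e} gives \eqref{eq:split} with
$\bm F=\bm\Pi\bm A_{\rm r}$, $\bm g=\bar\Lambda\bm\Pi\bm A_{\rm r}\bm b$ and
\[
q=\frac{\bm b^T\bm P\bm A_{\rm r}\bm e}{\bar\Lambda\norm{\bm b}_P^2}
+\rho\,\tth^T(\bm\omega-\wref).
\]
On $\ker\bm b^T\bm P$ we have $2\bm z^T\bm P\bm F\bm z=-\bm z^T\bm Q\bm z$, so
$\bm F$ is Hurwitz there. By \eqref{eq:proj}, the function
$U=\norm{\bm e}_P^2+\Lambda\bar\Lambda\norm{\bm b}_P^2\norm{\tth}^2$ satisfies
\[
\dot U\le-\bm e^T\bm Q\bm e+2\Lambda\bm e^T\bm P\bm b(\ud+d)
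\le-\tfrac12\bm e^T\bm Q\bm e+O\big((\ud+d)^2\big).
\]
Since $\Theta$ is compact, the remaining claims follow.
\end{proof}

\section{A tradeoff between adaptation and disturbance rejection}\label{sec:lower}
We prove two lower bounds. The first holds for every causal adaptation rule
whose solutions exist for all time and satisfy, for a fixed $C_0$,
\begin{equation}\label{eq:general}
\hth\in\Theta,\qquad
\norm{\dot{\hth}}\le C_0\norm{\bm e}\quad\text{when }\norm{\bm e}\le1 .
\end{equation}
The second holds for the standard rule. It requires that $\ud$ be too weak to
cancel an excited parameter error as large as the distance to the boundary of
$\Theta$.

\begin{asmp}[Limited authority]\label{as:weak}
$\cS\ne\{\bm0\}$, and $\mathcal P$ contains a plant with
$\Lambda=\bar\Lambda$ and $\bar u<\alpha\dist(\bm\theta^*,\partial\Theta)$.
\end{asmp}

\begin{thm}\label{thm:lower}
Let $\delta\in(0,1)$ and $\Lambda=\bar\Lambda$. For small $D$, the following
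hold for every initial state and every admissible law, even one that knows the
plant and the present and past of $d$.
\begin{enumerate}
\item[(a)] Under any rule satisfying \eqref{eq:general}, some
$d\in\mathcal D$ gives $\limsup|s|\ge(1-\delta)M$.
\item[(b)] Under the standard rule and Assumptions~\ref{as:rec}
and~\ref{as:weak}, for the plant in Assumption~\ref{as:weak}, some
$d\in\mathcal D$ gives $\limsup|s|\ge(2-\delta)M$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $E$ be the claimed bound. Call an initial segment of a disturbance, on
$[0,t_1]$, \emph{safe} if all its continuations in $\mathcal D$ give
$|s|\le E$ on $[t_1,\infty)$. If no segment is safe, successive extensions
produce one $d\in\mathcal D$ with $|s|>E$ at arbitrarily late times. It is
therefore enough to show that a safe segment leads to a contradiction.

Since $\bm F$ is Hurwitz, we may lengthen a safe segment so that $d(t_1)=0$
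and $\norm{\bm e}=O(D^2)$ on $[t_1,\infty)$ for all continuations. Then $q$
and $\dot{\hth}$ are $O(D^2)$ as well. All times below are at least $t_1$.

\emph{Step 1: the threat of a reversal.} Put $h:=2D/\bar f$, $w:=\ud+p$ and
\begin{equation}\label{eq:Psi}
\bm\Psi(t):=\int_0^h\!\!\int_t^{t+y}\wref(t')\,dt'\,dy
=\frac{h^2}2\wref(t)+O(D^3).
\end{equation}
Note that $\dot{\bm\Psi}(t)=\int_0^h(\wref(t+y)-\wref(t))\,dy$ lies in $\cS$
and is $O(D^2)$. Integrating \eqref{eq:split} with $\rho=1$ gives
\begin{equation}\label{eq:ahead}
\begin{split}
s(t+h)={}&s(t)+hw(t)+\tth(t)^T\dot{\bm\Psi}(t)\\
&+\int_t^{t+h}\big(\ud(t')-\ud(t)+d(t')\big)dt'+O(D^3).
\end{split}
\end{equation}
All terms other than $hw$ are $O(D^2)$, so $w=O(D)$. Define
\begin{equation}\label{eq:G}
G:=s+h(w+d)+\tth^T\dot{\bm\Psi}=s+h\dot s+\tth^T\dot{\bm\Psi}+O(D^3).
\end{equation}
Then $G=O(D^2)$.

Suppose $d(t)=-D$. Replace the future of $d$ by a rise to $D$ at rate $L$,
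after which $d$ stays at $D$. By causality, $G(t)$ is unchanged. The integral
in \eqref{eq:ahead} is now at least $-\bar fh^2/2+Dh-2D^2/L=-2D^2/L$, and
safety gives $s(t+h)\le E$. Since $hD-2D^2/L=2M$, this and the symmetric
argument yield
\begin{equation}\label{eq:threat}
\pm G(t)\le E-2M+O(D^3)\qquad\text{whenever }d(t)=\mp D .
\end{equation}

\emph{Step 2: part (a).} Take a continuation that eventually equals $-D$, and
average \eqref{eq:G} over a long time. The average of $\dot s$ tends to zero.
The average of $\tth^T\dot{\bm\Psi}$ is ultimately $O(D^4)$, by integration by
parts. As $s\ge-E$, \eqref{eq:threat} gives $-E\le E-2M+O(D^3)$. Thus
$2\delta M=O(D^3)$, which is false for small $D$.

\emph{Step 3: forcing the parameters to drift.} For part (b), we build $d$ on
consecutive blocks $I$ of length $NT$, where the integer $N$ will not depend
on $D$. At the start of $I$, write $\tth_{\cS}=R\bm\zeta$ with $R\ge0$ and a
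unit vector $\bm\zeta\in\cS$. Put $\chi:=\bm\zeta^T\wref$. Fix $c>0$ such that
$c\wref$ is $\bar f$-Lipschitz. On $I$, let $d$ be the signal $-c\chi$ clipped
at the levels $\pm\min\{D,\bar f\dist(t,\partial I)\}$. This signal is
$\bar f$-Lipschitz and vanishes at the ends of $I$, so the blocks join to a
member of $\mathcal D$.

We have $d=-D\sgn\chi$ except where $|\chi|<D/c$ and on two intervals of
length $D/\bar f$. By \eqref{eq:threat} and $G=O(D^2)$,
\[
\int_I\chi G\le-\delta M\int_I|\chi|+O_N(D^3),
\]
where $O_N$ allows the constant to depend on $N$. Integration by parts gives
$\int_I\chi h\dot s=O_N(D^3)$. On $I$ we have
$\tth^T\dot{\bm\Psi}=R\bm\zeta^T\dot{\bm\Psi}+O_N(D^4)$, and \eqref{eq:Psi}
gives
\[
\int_I\chi\,\bm\zeta^T\dot{\bm\Psi}
=\Big[\chi\,\bm\zeta^T\bm\Psi-\frac{h^2}4\chi^2\Big]_{\partial I}+O_N(D^3)
=O(D^2)+O_N(D^3).
\]
Since $R\le\diam\Theta$, it follows from \eqref{eq:G} that
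\[
-\int_I\chi s\ge\delta M\int_I|\chi|-O(D^2)-O_N(D^3).
\]
Assumption~\ref{as:rec} gives $\int_I|\chi|\ge NT\alpha^2/\sup\norm{\wref}$.
We can therefore fix $N$ so that $-\int_I\chi s\ge D^2$ for small $D$. Now
$\norm{\tth_{\cS}}\ge\bm\zeta^T\tth$, with equality at the start of $I$. By
\eqref{eq:adapt} and $(\bm\omega-\wref)s=O(D^4)$, the increase of
$\norm{\tth_{\cS}}$ over $I$ is at least
\begin{equation}\label{eq:gain}
D^2-\int_I\norm{\bm\nu}-O(D^4).
\end{equation}

\emph{Step 4: the projection cannot absorb the drift.} From $w=O(D)$ we get
$|p|\le\bar u+O(D)$. Since $\hth$ moves by $O(D^2)$ in time $T$,
Assumption~\ref{as:rec} gives $\alpha\norm{\tth_{\cS}}\le\bar u+O(D)$. By
Assumption~\ref{as:weak}, for small $D$ the point $\bm\theta^*+\tth_{\cS}$
lies in $\Theta$ at distance at least some fixed $\mu>0$ from the boundary.
Applying \eqref{eq:proj} at this point and using $\tth_\perp^T\wref=0$, we
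obtain
\[
\frac{d}{dt}\tfrac12\norm{\tth_\perp}^2\le-\mu\norm{\bm\nu}+O(D^4).
\]
Together with \eqref{eq:gain}, this shows that
$\norm{\tth_{\cS}}-\norm{\tth_\perp}^2/(2\mu)$ increases by at least $D^2/2$
on every block. That is impossible, because $\Theta$ is compact.
\end{proof}

\section{Design of the rejection law}\label{sec:design}
Fix $\delta\in(0,1)$ and define
\[
\lambda:=(1-\delta)\frac{\bar f}{L},\qquad m:=1-\lambda,\qquad
M_\delta:=\frac{mD^2}{(1-\delta)^2\bar f},\qquad \kappa:=D^{1/20}.
\]
The ratio $M_\delta/M$ does not depend on $D$ and tends to $1$ as
$\delta\to0$. Powers of $\kappa$ serve only to separate time scales, and we
have not optimized the exponents. The law has two modes and switches once.

\emph{Waiting mode.} Set $\ud=0$ until the first $t_0\in\{T,2T,\dots\}$ such
that $\norm{\bm e}\le\kappa^{10}$ on $[t_0-T,t_0]$.

\emph{Rejection mode.} For $t\ge t_0$, define an amplitude and a slew time by
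\[
\Delta(t):=\max\Big\{\frac D{1-\delta},\ \kappa^4e^{-\kappa(t-t_0)}\Big\},
\qquad \tau(t):=\frac{\Delta(t)}{\bar f}.
\]
Let $\sat_c$ denote clipping to $[-c,c]$. With $k_\eta:=D^{-2}$ and
$\ud(t_0)=\dI(t_0)=0$, set
\begin{align}
\dot u_{\rm drj}&=-\sat_{\bar f}\big(k_\eta(\ud+\hat d)\big),\label{eq:law}\\
\hat d&=\dI+\frac1m\Big(\frac s\tau+\lambda\,\frac{s(t)-s(t-D^2)}{D^2}\Big),
\label{eq:dhat}\\
\dot d_{\rm I}&=\frac{\kappa s}{\tau^2}-\frac{\psi}{\kappa^2},\qquad
\psi:=\big(\hth-\hth(t_0)\big)^T\wref .\label{eq:int}
\end{align}
Equation \eqref{eq:law} is the rate-limited integral action of \cite{CW}
without its feedforward term and resets. The estimate $\hat d$ has
proportional, integral and derivative terms. The integral term removes the
offset of $s$ that would make the parameters drift, and $\psi$ corrects the
drift that remains. Apart from the projection and a fixed delay, the closed
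loop is a locally Lipschitz differential equation. Its solution is unique and
continues as long as it is bounded.

\begin{lem}\label{lem:wait}
Under Assumption~\ref{as:rec} and the standard rule, for small $D$ the time
$t_0$ is finite and $\norm{\tth_{\cS}(t_0)}=O(\kappa^5)$.
\end{lem}
\begin{proof}
Suppose $t_0=\infty$. By Lemma~\ref{lem:basic}, eventually $\dot{\bm e}=O(1)$,
and there are arbitrarily late windows $[jT-T,jT]$ on which
$\int\norm{\bm e}^2=O(D^2)$. On such a window
$\norm{\bm e}=O(D^{2/3})$, which is less than $\kappa^{10}=D^{1/2}$. This is a
contradiction.

On $[t_0-T,t_0]$ we have $s=O(\kappa^{10})$ and
$\dot s=\rho\,\tth(t_0)^T\wref+O(\kappa^{10})$. Hence the Lipschitz function
$\tth(t_0)^T\wref$ has mean $O(\kappa^5)$ on every subinterval of length
$\kappa^5$, and so it is $O(\kappa^5)$ throughout the window. Now apply
Assumption~\ref{as:rec}.
\end{proof}

The next lemma gives an invariant set for the fast part of the loop. One may
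think of $\sigma$ as the gap between a target with velocity $a$ and a follower
with velocity $v$. A prime denotes $\tau\,d/dt$. Put $\beta:=\rho_0\delta$ and
$\gamma:=\beta^2/8$, and consider the constraints
\begin{equation}\label{eq:lens}
\begin{gathered}
B_\pm:=\pm\sigma+\tfrac12(1\mp v)^2-\tfrac\lambda2(1\mp a)^2<m,\\
|v-\lambda a|<m(1-\gamma),\qquad |\sigma|<m(1-2\gamma).
\end{gathered}
\end{equation}

\begin{lem}\label{lem:lens}
Let $a=(1-\rho)v+\rho d_0$, where $|d_0(t)|\le1-\delta$ and
$\rho\in[\rho_0,1]$. Then \eqref{eq:lens} implies $|v|<1$ and
$|a|\le1-\beta$.

Let $\sigma$, $v$ and $\lambda a$ be absolutely continuous on $[t_0,t_1]$, and
put $\eta:=\sigma+\lambda a-v$. Suppose that on $[t_0,t_1)$ the constraints
\eqref{eq:lens} hold and
\begin{equation}\label{eq:fast}
\begin{gathered}
|\sigma'-(a-v)|\le\epsilon,\qquad |(\lambda a)'|\le1-\delta+\epsilon,\\
v'\sgn\eta\ge1-\epsilon\quad\text{whenever }|\eta|\ge\epsilon .
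\end{gathered}
\end{equation}
If $\epsilon>0$ is small enough in terms of $\lambda$, $\delta$ and $\rho_0$,
then \eqref{eq:lens} holds at $t_1$.
\end{lem}
\begin{proof}
Since $v-\lambda a=(m+\lambda\rho)v-\lambda\rho d_0$, the bound on
$|v-\lambda a|$ gives $|v|<1$. Hence $|a|\le1-\rho\delta\le1-\beta$.

It remains to show that each constrained quantity has a nonpositive derivative
when it is within $\epsilon$ of its upper bound. By the symmetry
$(\sigma,v,a)\mapsto-(\sigma,v,a)$, there are three cases.

Suppose $B_+\ge m-\epsilon$. Write $v=\lambda a+my$, where $|y|<1-\gamma$.
Convexity gives $v^2-\lambda a^2\le my^2\le m(1-\gamma)$, so
\[
B_+=\eta+\tfrac m2+\tfrac12(v^2-\lambda a^2)\le\eta+m-\tfrac12m\gamma .
\]
Thus $\eta\ge m\gamma/2-\epsilon\ge\epsilon$, and $v'\ge1-\epsilon$. It
follows that
\[
B_+'\le\epsilon+(1-v)(1-v')-(1-a)\big(1-(\lambda a)'\big)
\le3\epsilon-\beta(\delta-\epsilon)<0 .
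\]

Suppose $v-\lambda a\ge m(1-\gamma)-\epsilon$. Then
$\eta\le\epsilon-m\gamma\le-\epsilon$, so
$(v-\lambda a)'\le2\epsilon-\delta<0$.

Suppose $\sigma\ge m(1-2\gamma)-\epsilon$. If $a-v\ge-\epsilon$, then
$(1-v)^2\ge(1-a)^2-4\epsilon$, and
\[
B_+\ge m(1-2\gamma)+\tfrac12m\beta^2-3\epsilon=m+2m\gamma-3\epsilon>m,
\]
contrary to \eqref{eq:lens}. Hence $a-v<-\epsilon$, and $\sigma'\le0$.
\end{proof}

\section{Performance analysis}\label{sec:perf}
The unexcited parameters may drift to $\partial\Theta$, where the projection
couples them to the excited ones. To control this coupling we measure the
distance from $\hth$ to a slice of $\Theta$. Choose $\mu_0>0$ with
$\dist(\bm\theta^*,\partial\Theta)\ge2\mu_0$ on $\mathcal P$. For
$\bm c\in\cS$ with $\norm{\bm c}\le\mu_0$, let
$\Theta_{\bm c}:=\{\bm\theta\in\Theta:(\bm\theta-\bm\theta^*)_{\cS}=\bm c\}$.
With $\bm\xi:=\tth_{\cS}-\bm c$, we have
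\begin{equation}\label{eq:slice}
\norm{\bm\xi}\le\dist(\hth,\Theta_{\bm c})
\le\frac{\diam\Theta}{\mu_0}\norm{\bm\xi}.
\end{equation}
Indeed, if $\bm\xi\ne\bm0$, the segment from $\hth$ to the point
$\bm\theta^*+\bm c-\mu_0\bm\xi/\norm{\bm\xi}$ of $\Theta$ meets
$\Theta_{\bm c}$ after a fraction at most $\norm{\bm\xi}/\mu_0$ of its length.

\begin{thm}\label{thm:upper}
Let Assumption~\ref{as:rec} hold, and use the standard rule with the law of
Section~\ref{sec:design}. For small $D$ this law is admissible. For every
plant in $\mathcal P$, every initial state and every $d\in\mathcal D$, it
gives
\[
\limsup_{t\to\infty}|s|\le2M_\delta,\qquad
\limsup_{t\to\infty}\norm{\bm z}=O(\kappa D^2).
\]
\end{thm}
\begin{proof}
Take $\bm c:=\tth_{\cS}(t_0)$, which is $O(\kappa^5)$ by
Lemma~\ref{lem:wait}. Then $\psi=\bm\xi^T\wref$. Define
\begin{equation}\label{eq:scaled}
\begin{aligned}
J&:=\frac{m(\dI-p)}\Delta,&\qquad \sigma&:=\frac s{\Delta\tau}+J,\\
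v&:=-\frac{\ud+p}\Delta,& a&:=(1-\rho)v+\rho\frac d\Delta .
\end{aligned}
\end{equation}
At $t_0$ these four quantities are $O(\kappa)$, so $B_\pm=m/2+O(\kappa)$, and
$\bm\xi=\bm0$. Hence the conditions
\begin{equation}\label{eq:boot}
\eqref{eq:lens},\qquad |J|<m,\qquad \norm{\bm\xi}<\kappa^4
\end{equation}
hold on a maximal interval $[t_0,t_1)$ with $t_1>t_0$. Suppose that $t_1$ is
finite. We show that \eqref{eq:boot} holds at $t_1$, which contradicts
maximality.

\emph{Step 1: sizes on $[t_0,t_1)$.} We have $|s|\le2m\Delta\tau$ and
$\bm z(t_0)=O(\kappa^{10})$. The function $\Delta$ decays at an exponential
rate at most $\kappa$, and $\bm F$ is Hurwitz, so $\norm{\bm e}=O(\Delta^2)$.
Hence $\dot{\hth}=O(\kappa^8)$. Since $\bm\xi$ and $\tth_{\cS}$ are
$O(\kappa^4)$, so are $\psi$, $\dot\psi$, $p$ and $\dot p$. Using also
$|J|<m$, $|v|<1$ and \eqref{eq:int}, we obtain
\begin{equation}\label{eq:sizes}
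\norm{\bm e}=O(\kappa^4\Delta),\qquad
p,\ \dot p,\ \dI,\ \ud=O(\kappa^4),\qquad \dot d_{\rm I}=O(\kappa).
\end{equation}
In particular, $|\ud|<\bar u$.

\emph{Step 2: the fast variables.} This step uses only \eqref{eq:lens} and
\eqref{eq:sizes}. By \eqref{eq:split}, $\dot s=\Delta(a-v)+q$. Since
$\dot\tau=O(\kappa\Delta)$,
\begin{align*}
\sigma'&=\frac{\dot s+m\tau(\dot d_{\rm I}-\dot p)+m\dot\tau(\dI-p)}\Delta
-2\sigma\dot\tau=a-v+O(\kappa),\\
v'&=-\frac{\dot u_{\rm drj}+\dot p}{\bar f}-v\dot\tau
=-\frac{\dot u_{\rm drj}}{\bar f}+O(\kappa).
\end{align*}
If $L=\infty$, then $\lambda a=0$. If $L<\infty$, then
$|a'|\le1-\rho+\rho L/\bar f+O(\kappa)\le L/\bar f+O(\kappa)$. In both cases
$|(\lambda a)'|\le1-\delta+O(\kappa)$. Next, \eqref{eq:scaled} gives
\[
\Delta\eta=\frac s\tau+m(\ud+\dI)+\lambda(\dot s-q).
\]
If $\lambda>0$, then $\dot s$ has Lipschitz constant $O(1)$ on $[t_0-T,t_1)$
by \eqref{eq:e}, so the difference quotient in \eqref{eq:dhat} equals
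$\dot s+O(D^2)$. In both cases
\[
\eta=\frac{m(\ud+\hat d)}\Delta+O(\kappa).
\]
Take $\epsilon=C\kappa$ with a sufficiently large constant $C$. If
$|\eta|\ge\epsilon$, then $\ud+\hat d$ has the sign of $\eta$ and modulus at
least $\kappa D\ge\bar f/k_\eta$. Hence $\dot u_{\rm drj}=-\bar f\sgn\eta$.
Thus \eqref{eq:fast} holds, and Lemma~\ref{lem:lens} gives \eqref{eq:lens} at
$t_1$.

\emph{Step 3: the integrator.} By \eqref{eq:int},
\[
J'=\frac{m(\dot d_{\rm I}-\dot p)}{\bar f}-J\dot\tau
=m\kappa(\sigma-J)+O(\kappa^2).
\]
As $|\sigma|<m(1-2\gamma)$, $|J|$ decreases whenever $|J|\ge m(1-\gamma)$.
Hence $|J(t_1)|<m$.

\emph{Step 4: the parameters.} Write \eqref{eq:int} as
\begin{equation}\label{eq:srep}
s=\tau^2\big(\kappa^{-1}\dot d_{\rm I}+\kappa^{-3}\psi\big).
\end{equation}
Let $I=[t,t+T]\subset[t_0,t_1]$, and let $\bm\theta^\circ$ be the point of
$\Theta_{\bm c}$ nearest to $\hth(t)$. On $I$ we have
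$(\hth-\bm\theta^\circ)^T\wref=\psi$ and $\tau=(1+O(\kappa))\tau(t)$. By
\eqref{eq:proj} and \eqref{eq:srep}, the increase of
$\frac12\norm{\hth-\bm\theta^\circ}^2$ over $I$ is at most
\[
-\kappa^{-3}\int_I\tau^2\psi^2-\kappa^{-1}\int_I\tau^2\psi\,\dot d_{\rm I}
+O\big(\tau(t)^4\big).
\]
Integration by parts shows that the second term is $O(\kappa^7\tau(t)^2)$,
because $\psi$, $\dot\psi$ and $\dI$ are $O(\kappa^4)$. The third term is
$O(\kappa^8\tau(t)^2)$.

Suppose $\norm{\bm\xi(t)}\ge\kappa^{9/2}$. Since $\bm\xi$ moves by
$O(\kappa^8)$ on $I$, Assumption~\ref{as:rec} shows that the first term is at
most $-\frac12\alpha^2T\kappa^6\tau(t)^2$. Thus $\dist(\hth,\Theta_{\bm c})$
is smaller at $t+T$ than at $t$. If instead $\norm{\bm\xi(t)}<\kappa^{9/2}$,
then \eqref{eq:slice} shows that this distance is $O(\kappa^{9/2})$ at $t$.
The distance is zero at $t_0$ and changes by $O(\kappa^8)$ within any window.
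Induction over consecutive windows shows that it is $O(\kappa^{9/2})$ on
$[t_0,t_1]$. Hence $\norm{\bm\xi(t_1)}<\kappa^4$.

\emph{Step 5: conclusion.} We have shown that $t_1=\infty$. The law is
therefore admissible, and $|s|\le2m\Delta\tau$ for all $t\ge t_0$. Eventually
$\Delta=D/(1-\delta)$, and then $m\Delta\tau=M_\delta$. From that time on,
\eqref{eq:split} and \eqref{eq:srep} show that
$\bm y:=\bm z-\bm g\tau^2\dI/\kappa$ satisfies
$\dot{\bm y}=\bm F\bm y+O(\kappa D^2)$. This gives the bound on $\bm z$.
\end{proof}

A dead zone lets the error hold an offset without moving the parameters. The
integrator is then unnecessary, and the bound on $s$ is halved.

\begin{thm}\label{thm:dz}
Let Assumption~\ref{as:rec} hold. In the rejection mode, set $\dI\equiv0$ and
replace $s$ in the rule \eqref{eq:adapt} by
$s_{\rm dz}:=s-\sat_{m\Delta\tau}(s)$. For small $D$ the law is admissible,
and $\limsup|s|\le M_\delta$ for every plant in $\mathcal P$, every initial
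state and every $d\in\mathcal D$.
\end{thm}
\begin{proof}
Keep the definitions \eqref{eq:scaled}. Let $[t_0,t_1)$ be the maximal
interval on which \eqref{eq:lens} holds and $\norm{\tth_{\cS}}<\kappa^4$. On
this interval
\[
s=\Delta\tau\sigma+m\tau p=O(\kappa^4\Delta),
\]
so \eqref{eq:sizes} follows as in Step~1 above. If $t_1$ is finite, Step~2
gives \eqref{eq:lens} at $t_1$.

When $s_{\rm dz}\ne0$, the bound $|\sigma|<m(1-2\gamma)$ forces
$p\sgn s\ge2\gamma\Delta$. Let $\bm\theta^\circ$ be the point of
$\Theta_{\bm0}$ nearest to $\hth(t_0)$. Then
\[
\frac d{dt}\tfrac12\norm{\hth-\bm\theta^\circ}^2
\le-\big(p+O(\kappa^4\Delta)\big)s_{\rm dz}\le-\gamma D|s_{\rm dz}| .
\]
By \eqref{eq:slice} and Lemma~\ref{lem:wait},
$\norm{\tth_{\cS}}\le\norm{\hth(t_0)-\bm\theta^\circ}=O(\kappa^5)$. Hence
$t_1=\infty$. The same inequality shows that $s_{\rm dz}$ is integrable. It is
also Lipschitz, so it tends to zero.
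\end{proof}

Define the \emph{optimal tolerance} of an error signal as the infimum, over
admissible feedback laws, of the supremum of its $\limsup$ over plants in
$\mathcal P$, initial states and $d\in\mathcal D$.

\begin{cor}\label{cor:main}
Let Assumptions~\ref{as:rec} and~\ref{as:weak} hold, and let $D\to0$. Under
the standard rule, the optimal tolerance of $\norm{\bm e}_P$ is
\[
(2+o(1))\,\bar\Lambda\norm{\bm b}_P\,D^2\Big(\frac1{\bar f}-\frac1L\Big),
\]
and that of $|s|$ is $(2+o(1))M$. If the adaptation rule may also be chosen,
subject to \eqref{eq:general} with a sufficiently large fixed $C_0$, the
optimal tolerance of $|s|$ is $(1+o(1))M$.
\end{cor}
\begin{proof}
The rule in Theorem~\ref{thm:dz} satisfies \eqref{eq:general} because
$|s_{\rm dz}|\le|s|$. Combine Theorems~\ref{thm:lower}--\ref{thm:dz} with
\eqref{eq:pyth}. Let $D\to0$ and then $\delta\to0$.
\end{proof}

The lower bound $2$ holds even if the rejection law knows the plant, while the
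upper bound $1$ holds when it does not. The factor $2$ is therefore due to the
adaptation rule and not to a lack of information. For a first-order plant
$\bm z=\bm0$, and the comparison applies to the whole tracking error.

\section{Example: a mass-spring-damper system}\label{sec:example}
The example in \cite{CW} has a cubic spring, $\bar\Lambda=1.4$,
$\norm{\bm b}_P=1$ and $\bar f=5$. Its reference trajectory is
$\bm x_{\rm r}=[\sin t,\cos t]^T$ with $r=\cos t$. Up to scaling,
\[
\wref=[\sin t,\ \cos t,\ \cos t,\ -\sin^3t]^T .
\]
This regressor spans only three of the four parameter directions, so it is not
persistently exciting, but Assumption~\ref{as:rec} holds.

Take any compact convex $\Theta$ that contains the possible ideal parameters
in its interior, and take $L=\infty$. For every $\bar u>0$,
Theorems~\ref{thm:lower}(a) and~\ref{thm:upper} place the optimal tolerance of
$\norm{\bm e}_P$ between $(0.28-o(1))D^2$ and $(0.56+o(1))D^2$. The upper
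value is exact when $\bar u$ is small enough for Assumption~\ref{as:weak}. If
the disturbance is known to satisfy $|\dot d|\le10$, both values are halved.
These statements are asymptotic and make no prediction for the amplitude $D=5$
simulated in \cite{CW}.

\section{Remarks on the role of the reference}\label{sec:remarks}
Theorem~\ref{thm:upper} bounds the error pointwise, so it rules out persistent
bursting. This is not possible for general references. A disturbance that is
correlated with a sinusoidal reference causes parameter drift, a mechanism
that goes back to \cite{Rohrs}. We show that no rate-limited input can stop
it.

Suppose that the feedforward gain $\hat k_{\rm r}$ is adapted and projected
separately, as it is in \cite{CW}. That is, $\Theta=\Theta'\times[k^-,k^+]$,
the last entry of $\bm\omega$ is $r$ (after rescaling $r$), and the other
entries depend only on $\bm x$.

\begin{prop}\label{prop:burst}
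In this setting, let $L=\infty$, use the standard rule, and fix the plant and
the initial state. There are a Lipschitz reference with $|r|\le1$ and a
constant $c>0$ with the following property. For every $D\in(0,1]$, some
$d\in\mathcal D$ gives $\limsup|s|\ge c$ under every admissible law.
\end{prop}
\begin{proof}
The reference alternates between stretches and pulses. On the $j$th stretch,
in local time $0\le t\le2\pi j^4$, take $r=j^{-2}\sin jt$ and $d=-D\cos jt$. A
pulse has $d=0$ and four segments of length $h$, on which $r$ equals $0$,
rises linearly to $1$, equals $1$, and falls linearly to $0$. By the proof of
Lemma~\ref{lem:basic}, $\bm x$, $\dot{\bm x}$, $\dot{\bm e}$ and $\dot{\hth}$
have bounds that do not depend on $h$, $D$ or the law. The same is true of the
constants below.

On a stretch, $\dot s-\rho d$ is bounded and Lipschitz, uniformly in $j$. Two
integrations by parts over any subinterval of length $\ell$ give
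\[
-\int rs=j^{-3}\Big(\tfrac12\rho D\ell+O(1)+O(\ell/j)\Big).
\]
While $\hat k_{\rm r}<k^+$, we have $\dot{\hat k}_{\rm r}\ge-rs$. For large
$j$, the gain therefore reaches $k^+$ during the stretch, and it loses only
$O(j^{-3})$ between its last visit to $k^+$ and the end of the stretch.

Let $k_0:=k^+-k_{\rm r}^*>0$, where $k_{\rm r}^*$ is the ideal gain. During
the following pulse, $\bm x$, $\bm e$, $\hth$ and $\ud$ change by $O(h)$. By
\eqref{eq:e}, $\dot s$ on the third segment exceeds $\dot s$ on the first by
at least $\rho k_0-O(h)-O(j^{-3})$. Fix $h$ so small that this is at least
$\rho k_0/2$ for large $j$. The increments of $s$ over the two segments then
differ by at least $\rho k_0h/2$. Hence $|s|\ge c:=\rho k_0h/8$ at some time
in every late pulse.
\end{proof}

\section{Conclusions}\label{sec:concl}
For recurrent references and small disturbances, a rate-limited input added to
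unmodified projection-based MRAC gives an ultimate error that is quadratic in
the disturbance amplitude, however fast the disturbance is. When the input has
limited authority, the optimal tolerance is $2D^2(1/\bar f-1/L)$ to leading
order, in units of the largest input gain. A dead zone halves the optimal
tolerance of the error component that drives adaptation. We have not
determined the optimal constant when Assumption~\ref{as:weak} fails, where it
lies between $1$ and $2$. Smoothed projections, measurement noise and large
disturbances also remain open.

\end{document}
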